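# A short proof of the constant-factor approximation for connected facility location with buy-at-bulk edge costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In connected facility location with buy-at-bulk edge costs, one opens facilities, joins them by a core tree, and routes the clients' demands to them over a forest of capacitated cables of several types. Bley, Hashemi and Rezapour gave a constant-factor approximation algorithm, assuming that a core link costs more than twice as much as any access cable. We give a short proof of their theorem, with expected ratio 144 under the same assumption. Our algorithm solves a list of classical connected facility location instances independently of one another and joins each consecutive pair of solutions by one minimum-cost flow. Apart from textbook facts on spanning trees and flows, the proof needs only an approximation algorithm for uncapacitated facility location.

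## 1 Introduction

The *Connected Facility Location problem with buy-at-bulk edge costs* (buy-at-bulk ConFL) models a two-level network in which clients share access cables on their way to interconnected facilities. Bley, Hashemi and Rezapour introduced the problem and proved that it has a randomized constant-factor approximation algorithm [1, Theorem 15]. We reprove this by a direct reduction to the classical problem, in which clients share nothing.

An instance consists of a connected undirected graph $G=(V,E)$ with lengths $c_e\ge 0$, facilities $F\subseteq V$ with opening costs $f_i\ge0$, and a nonempty set of clients $D\subseteq V$ with demands $d_j\in\mathbb Z_{>0}$. There are $K$ cable types. Type $i$ has capacity $u_i\in\mathbb Z_{>0}$ and costs $\sigma_i$ per unit length, and we put $\delta_i=\sigma_i/u_i$. A core link costs $M$ per unit length.

A solution opens a set $I\subseteq F$ and builds a tree of core links containing $I$. It also builds an *access forest*, which connects each client to exactly one vertex of $I$ and has enough cables on each edge to carry the demand crossing it. The goal is to minimize the sum of the opening, core and cable costs, and $\mathrm{OPT}$ denotes the minimum. We take all $\sigma_i>0$, since otherwise opening one cheapest facility is optimal. The theorem of [1] is proved under the assumption $2\max_i\sigma_i<M$, made in Section 3 of that paper. Except in Section 4, we likewise assume

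$$2\sigma_i\le M\qquad\text{for every cable type } i. \tag{1}$$

In the classical *Connected Facility Location problem* (ConFL), each unit of demand pays its distance to an open facility. Swamy and Kumar [2] gave a deterministic 8.55-approximation. Gupta, Kumar and Roughgarden [3] used random sampling for the case in which every vertex is a free facility. Eisenbrand et al. [4] and Grandoni and Rothvoß [5] used sampling in the general case to reach the ratios 4 and 3.19.

For the *Single-Sink Buy-at-Bulk problem*, constant factors were obtained by layered aggregation (Guha et al. [6]), by LP rounding (Talwar [7]) and by sampling [3]. All three methods have been carried over to buy-at-bulk ConFL: the first in [1], the second by Friggstad et al. [8], and the third by Bley and Rezapour [9]. Each builds the network in stages, one per cable type, and each stage works on the outcome of the previous one. The proof in [1], for example, needs a structure theorem for near-optimal solutions, a bicriteria algorithm for load-balanced facility location, and random redistribution of the demand in every stage.

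The work closest to ours is the single-sink algorithm of Goel and Post [10], from which we take the idea of solving rent-or-buy instances separately and then combining them. They combine the solutions by nested light approximate shortest-path trees, and control by induction how far the demand has been displaced. We instead read both ends of every intermediate flow off the original clients. The flows then telescope, and each is turned into cables by one application of flow integrality (Lemma 3). No displacement accumulates, so no induction over the layers is needed, and the facilities appear only in the last layer. This way of joining the layers is our contribution.

The other ingredients are known, and we include their proofs. Moving remainders along a tree in order to fill cables goes back to Hassin et al. [11] and is also used in [3]. Pruning cable types to geometric sequences comes from [3,6]. The factor 2 for passing to a forest is standard; see [12]. The geometric sum in Lemma 6 appears in Gupta et al. [13, Lemma 2.5].

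With $M=0$, which (1) excludes, we obtain the *k-cable facility location problem* of Ravi and Sinha [14]. A constant factor for it was found only recently, in a preprint of Zhao and Xiao [15] that builds on [3,10].

Section 2 treats a rooted form of classical ConFL. Section 3 gives the reduction and completes the proof. Section 4 is a supplement that goes beyond the theorem of [1]: it uses [15] to remove assumption (1).

## 2 Approximating rooted ConFL

Let $c(v,w)$ be the shortest-path distance, and let $c(v,X)=\min_{x\in X}c(v,x)$. We write $c(H)$ for the total length of a subgraph $H$, and $f(X)=\sum_{i\in X}f_i$. The proof of the main theorem uses three standard facts.

- **(a)** A minimum spanning tree of $S\subseteq V$ in the shortest-path metric is at most twice as long as any connected subgraph containing $S$.
- **(b)** A feasible minimum-cost flow problem with nonnegative costs, integer supplies, and integer or infinite capacities has an integral optimum, computable in polynomial time.
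- **(c)** Given weights $w_j\ge0$, one can compute in polynomial time a set $A\subseteq F$ that minimizes $f(A)+\sum_{j\in D}w_jc(j,A)$ to within a factor of 3 (Jain and Vazirani [16]).

In *rooted ConFL* we are given a root $r\in F$, a price $m>0$ and client weights $w_j>0$. A solution is a set $X$ with $r\in X\subseteq F$, together with a tree $T$ containing $X$. Its cost is

$$f(X)+m\,c(T)+\sum_{j\in D}w_j\,c(j,X).$$

We call the instance *free* if $F=V$ and $f=0$. This is the single-sink rent-or-buy problem. The following algorithm is essentially that of [4], and the analysis follows [3].

**Algorithm 1**

---

1. Apply (c) with $f_r$ set to zero, and add $r$ to the resulting set $A$. For a free instance, take $A=V$.
2. Mark each client $j\ne r$ independently with probability $p_j=w_j/(w_j+m)$. Let $S$ consist of $r$ and the marked clients.
3. For $s\in S$, let $a(s)$ be a nearest vertex of $A$, with $a(s)=s$ if $s\in A$. Put $X=\{a(s):s\in S\}$.
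4. Realize a minimum spanning tree of $S$ by shortest paths, and add a shortest path from each $s\in S$ to $a(s)$. Let $T$ be a spanning tree of this subgraph.

---

Let $(X^*,T^*)$ be an optimal solution, of cost $\mathrm{opt}$, and let $\tau$ be the length of the minimum spanning tree of $S$.

**Lemma 1.** $\sum_j w_j\,E[c(j,S)]\le m\,E[\tau]\le 2\,\mathrm{opt}$.

*Proof.* For $j\neq r$, the set $S\setminus\{j\}$ is independent of whether $j$ is marked. Since $w_j(1-p_j)=mp_j$,

$$\sum_j w_jE[c(j,S)]=\sum_{j\ne r}mp_j\,E[c(j,S\setminus\{j\})]=m\,E\Big[\sum_{j\in S\setminus\{r\}}c(j,S\setminus\{j\})\Big].$$

Root the spanning tree at $r$. Each term of the last sum is at most the length of the parent edge of $j$, which gives the first inequality.

Now join each marked client to $X^*$ by a shortest path. Together with $T^*$, these paths connect $S$. By (a) and $mp_j\le w_j$,

$$mE[\tau]\le 2\Big(m\,c(T^*)+\sum_jw_jc(j,X^*)\Big)\le2\,\mathrm{opt}.\qquad\square$$

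**Theorem 2.** *The expected cost of Algorithm 1 is at most $12\,\mathrm{opt}$. On a free instance it is at most $4\,\mathrm{opt}$, and $X\subseteq D\cup\{r\}$.*

*Proof.* On a free instance, $X=S$ and $c(T)\le\tau$, so Lemma 1 gives the claim.

In general, put $W=\sum_jw_jc(j,A)$, so that $f(A)+W\le f_r+3(\mathrm{opt}-f_r)\le3\,\mathrm{opt}$. Since $mp_j\le w_j$, we have $mE[c(T)]\le mE[\tau]+W$. If $s\in S$ is nearest to $j$, then

$$c(j,X)\le c(j,s)+c(s,A)\le 2c(j,S)+c(j,A).$$

By Lemma 1, the expected cost is at most $f(A)+2W+3mE[\tau]\le12\,\mathrm{opt}$. $\square$

## 3 Approximating buy-at-bulk ConFL

We start with two lemmas on installing cables. Orient the edges arbitrarily. A *flow* is a vector $z\in\mathbb Q^E$, where a negative entry means flow against the orientation. Its *supply* at a vertex is the net outflow there, and its *length* is $\|z\|=\sum_ec_e|z_e|$.

If cables of type $i$ could be bought fractionally, carrying $z$ would cost $\delta_i\|z\|$. Insisting on whole cables costs only one extra cable along a tree.

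**Lemma 3.** *Let $H$ be a connected subgraph, let $z$ be a flow whose supplies vanish outside $H$, and let $i$ be a cable type. In polynomial time one can install cables of type $i$, of total cost at most $\sigma_ic(H)+\delta_i\|z\|$, that carry a flow with the same supplies as $z$.*

*Proof.* Measure flow in units of $u_i$, so that $u_i=1$ and $\delta_i=\sigma_i$. Take a rooted spanning tree of $H$, and add to $G$ a parallel copy, of length zero, of each tree edge.

We define a flow $y$ on the copies, working from the leaves upwards. At each non-root vertex, choose $y_e\in[0,1)$ on the copy $e$ of its parent edge so that the supply of $z+y$ at that vertex is an integer. Supplies sum to zero and vanish outside $H$, so the supply at the root is an integer too.

Consider the flows that have these integer supplies and take values in $[0,1]$ on the copies. One of them is $z+y$, of length $\|z\|$. Treating each original edge as two opposite uncapacitated arcs, we obtain from (b) an integral such flow $z'$ with $\|z'\|\le\|z\|$.

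The flow $z'-y$ has the same supplies as $z$. On an original edge $e$ it needs $|z'_e|$ cables, at total cost at most $\sigma_i\|z\|$. On a copy its absolute value is at most 1, so one further cable on each tree edge suffices. $\square$

The following observation is used twice. Suppose that a nonempty collection of cables on an edge $e$ has total cost $C_e$ and carries load $x$. If $t(e)$ is a type with the smallest ratio $\delta$ among these cables, then

$$\sigma_{t(e)}\,c_e\le C_e\qquad\text{and}\qquad \delta_{t(e)}\,x\,c_e\le C_e. \tag{2}$$

**Lemma 4.** *Given cables of total cost $C$ that can carry all demands to a set $I$, with splitting allowed, one can compute in polynomial time an access forest for $I$ of cost at most $2C$.*

*Proof.* Keep only the edges that have cables, and give edge $e$ the weight $\delta_{t(e)}c_e$. Compute a shortest-path forest rooted at $I$ for these weights, and let $x_e$ be its loads. Shortest paths minimize $\sum_e\delta_{t(e)}c_ex_e$ among all routings to $I$, so this sum is at most $C$ by (2). Replace the cables on each edge by $\lceil x_e/u_{t(e)}\rceil$ cables of type $t(e)$. By (2) again, they cost at most $\sum_e(\sigma_{t(e)}+\delta_{t(e)}x_e)c_e\le2C$. $\square$

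Next we prune the cable types. Round each $\sigma_i$ and $\delta_i$ up to integer powers of two, $\hat\sigma_i$ and $\hat\delta_i$. One at a time, discard a type whenever both rounded values of some other remaining type are no larger. The survivors can be numbered $1,\dots,k$ so that

$$\hat\sigma_{i+1}\ge2\hat\sigma_i,\qquad \hat\delta_{i+1}\le\hat\delta_i/2,\qquad \hat\sigma_k\le M, \tag{3}$$

where the last inequality follows from (1). For every original type, with values $\sigma$ and $\delta$, some survivor $q$ has $\hat\sigma_q\le2\sigma$ and $\hat\delta_q\le2\delta$.

Fix $r\in F$. For $1\le i\le k+1$, *layer $i$* consists of a set $X_i\ni r$ and a tree $T_i$ containing $X_i$. With $R_i=\sum_jd_jc(j,X_i)$, the costs and constraints of the layers are

$$
\begin{aligned}
L_1&=\hat\sigma_1c(T_1), && X_1\supseteq D,\\
L_i&=\hat\sigma_ic(T_i)+\hat\delta_{i-1}R_i, && 2\le i\le k,\\
L_{k+1}&=Mc(T_{k+1})+\hat\delta_kR_{k+1}+f(X_{k+1}),\quad && X_{k+1}\subseteq F.
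\end{aligned}
$$

Let $L_i^*$ be the minimum possible value of $L_i$. Layer 1 is a Steiner tree problem. The others are rooted ConFL instances with weights $w_j=\hat\delta_{i-1}d_j$, and those with $i\le k$ are free. The layers need not be nested.

**Algorithm 2**

---

Perform the following steps for every $r\in F$, and return the cheapest solution found.

1. Compute layer 1 from a minimum spanning tree of $D\cup\{r\}$, and each other layer by Algorithm 1. For each client $j$, let $\pi_i(j)$ be a nearest vertex of $X_i$, with $\pi_1(j)=j$.
2. For $i=1,\dots,k$, let $z_i$ be the flow that sends, for every client $j$, $d_j$ units along a shortest path from $\pi_i(j)$ to $\pi_{i+1}(j)$. Apply Lemma 3 to $z_i$, with $H=T_i\cup T_{i+1}$ and cable type $i$.
3. Open $I=X_{k+1}$ and use $T_{k+1}$ as the core. Apply Lemma 4 to all the cables from Step 2 to obtain the access forest.

---

Lemma 3 applies because $T_i$ and $T_{i+1}$ meet in $r$. The supplies of $z_1+\dots+z_k$ telescope to those of a flow sending each $d_j$ from $j$ to $\pi_{k+1}(j)\in I$. Thus the cables from Step 2 can carry all demands to $I$, and Lemma 4 applies. The algorithm therefore returns a feasible solution in polynomial time.

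**Lemma 5.** *The solution built for $r$ costs at most $3\sum_{i=1}^{k+1}L_i$.*

*Proof.* The triangle inequality gives $\|z_i\|\le R_i+R_{i+1}$. By Lemmas 3 and 4, the cost is at most

$$f(I)+Mc(T_{k+1})+2\sum_{i=1}^k\Big[\hat\sigma_i\big(c(T_i)+c(T_{i+1})\big)+\hat\delta_i(R_i+R_{i+1})\Big].$$

By (3), the coefficient of $c(T_i)$ is at most $3\hat\sigma_i$ for $i\le k$, and at most $3M$ for $i=k+1$. The coefficient of $R_i$ is at most $3\hat\delta_{i-1}$ for $i\ge2$, and $R_1=0$. $\square$

**Lemma 6.** *If some feasible solution of cost $Z$ opens $r$, then $\sum_{i=1}^{k+1}L_i^*\le8Z$ and $L_{k+1}^*\le2Z$.*

*Proof.* Let $I^*$ and $S^*$ be the open facilities and the core tree of this solution. Below, $e$ ranges over the edges of its access forest with load $x_e>0$, and $C_e$ is the cable cost on $e$. Using $I^*$ and $S^*$ as layer $k+1$ gives

$$L_{k+1}^*\le f(I^*)+Mc(S^*)+\sum_ec_e\hat\delta_kx_e. \tag{4}$$

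For $i\le k$, add to $S^*$ the edges with $\hat\delta_{i-1}x_e\ge\hat\sigma_i$, where $\hat\delta_0=\infty$. Loads do not decrease towards $I^*$, so the resulting subgraph is connected. For $i=1$ it contains $D$. Use its vertex set and a spanning tree as layer $i$. Each client reaches the subgraph along its forest path using only edges that were not added. Hence

$$L_i^*\le\hat\sigma_ic(S^*)+\sum_ec_e\min\{\hat\sigma_i,\hat\delta_{i-1}x_e\}. \tag{5}$$

Fix $e$. By (2) and the pruning rule, some survivor $q$ satisfies $\hat\sigma_qc_e\le2C_e$ and $\hat\delta_qx_ec_e\le2C_e$. As $\hat\delta_k\le\hat\delta_q$, edge $e$ contributes at most $2C_e$ to (4), so $L_{k+1}^*\le2Z$.

Now add (4) and the $k$ inequalities (5). Bound the minimum in (5) by its first entry for $i\le q$ and by its second for $i>q$. By (3), edge $e$ contributes at most

$$c_e\Big(\sum_{i=1}^{q}\hat\sigma_i+x_e\sum_{i=q}^{k}\hat\delta_i\Big)\le2c_e(\hat\sigma_q+\hat\delta_qx_e)\le8C_e.$$

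The coefficient of $c(S^*)$ is $M+\sum_{i\le k}\hat\sigma_i\le3M$. The total is therefore at most $8Z$. $\square$

**Theorem 7.** *If $2\sigma_i\le M$ for all cable types, then Algorithm 2 computes in polynomial time a solution of buy-at-bulk ConFL with expected cost at most $144\,\mathrm{OPT}$.*

*Proof.* Consider a root $r$ that is open in an optimal solution. By (a) and Theorem 2, $E[L_i]\le4L_i^*$ for $i\le k$, and $E[L_{k+1}]\le12L_{k+1}^*$. By Lemmas 5 and 6, the expected cost is at most

$$3\Big(4\sum_{i=1}^{k+1}L_i^*+8L_{k+1}^*\Big)\le3(32+16)\,\mathrm{OPT}=144\,\mathrm{OPT}.\qquad\square$$

Algorithm 1 can be replaced by any $\rho$-approximation, $\rho\ge2$, for classical ConFL with weighted clients. To enforce the root, set $f_r=0$ and add at $r$ a client of weight at least $m$, whose connection cost pays for extending the tree to $r$. Under (1), Lemmas 5 and 6 then give the ratio $24\rho$. With the 8.55-approximation of [2], this yields a deterministic 205.2-approximation.

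## 4 Approximating buy-at-bulk ConFL with cheap core links

Zhao and Xiao [15, Theorem 1] give a randomized polynomial-time 174-approximation for the problem without a core, in any metric and for any set of cable types. Their solution sends each client to a single facility. Given this result, assumption (1) can be dropped.

**Corollary 8.** *By [15, Theorem 1], buy-at-bulk ConFL has a randomized constant-factor approximation algorithm for arbitrary $M\ge0$.*

*Proof.* Run the algorithm of [15] in the shortest-path metric, and lay its cables along shortest paths. Let $B$ be the set of facilities it uses and $Y$ its cost, so that $E[Y]\le174\,\mathrm{OPT}$. Define an instance $J$ whose clients are the vertices of $B$, each with the demand it receives. In $J$, every vertex is a facility of cost zero, and only the cable types with $2\sigma_i\le M$ are allowed.

Let $I^*$ and $S^*$ be the facilities and core of an optimal solution of the original instance. By trying all roots, we may assume that we know some $r\in I^*$. We claim that $J$ has a solution that opens $r$ and costs at most $Z=4(Y+\mathrm{OPT})$.

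To see this, send the demand from $B$ back to the original clients and then on to $I^*$. Lemma 4 gives an access forest of cost at most $2(Y+\mathrm{OPT}-Mc(S^*))$, possibly using forbidden types. Put a cheapest sufficient set of cables on each edge. The price per unit length then does not decrease towards $I^*$. Turn every edge priced above $M/2$ into a core link, which at most doubles its cost. These edges form a connected subgraph with $S^*$, and the remaining edges use only allowed types. Opening $I^*$ and the lower endpoints of the converted edges proves the claim.

Run Steps 1–3 of Algorithm 2 on $J$ with root $r$. All its rooted ConFL instances are free. By Theorem 2 and Lemmas 5 and 6, it opens only vertices of $B\cup\{r\}\subseteq F$ and has expected cost at most $96Z$. If $J$ has no cable type at all, the core in the claim contains $B\cup\{r\}$. In that case we open this set and connect it at cost at most $2Z$ by (a).

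The cables of the two computed solutions together carry the original demands to the open facilities. Lemma 4 gives a feasible solution of expected cost at most $f_r+2E[Y]+192E[Z]=O(\mathrm{OPT})$. $\square$

## References

1. A. Bley, S. M. Hashemi, M. Rezapour. Approximation algorithms for connected facility location with buy-at-bulk edge costs. Preprint 2012/28, Institute for Mathematics, TU Berlin, August 2012.
2. C. Swamy, A. Kumar. Primal-dual algorithms for connected facility location problems. Algorithmica 40, pages 245–269, 2004.
3. A. Gupta, A. Kumar, T. Roughgarden. Simpler and better approximation algorithms for network design. In Proc. of STOC 2003, pages 365–372.
4. F. Eisenbrand, F. Grandoni, T. Rothvoß, G. Schäfer. Connected facility location via random facility sampling and core detouring. Journal of Computer and System Sciences 76, pages 709–726, 2010.
5. F. Grandoni, T. Rothvoß. Approximation algorithms for single and multi-commodity connected facility location. In Proc. of IPCO 2011.
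6. S. Guha, A. Meyerson, K. Munagala. A constant factor approximation for the single sink edge installation problems. In Proc. of STOC 2001, pages 383–388.
7. K. Talwar. The single-sink buy-at-bulk LP has constant integrality gap. In Proc. of IPCO 2002, pages 475–486.
8. Z. Friggstad, M. Rezapour, M. R. Salavatipour, J. A. Soto. LP-based approximation algorithms for facility location in buy-at-bulk network design. Algorithmica 81, pages 1075–1095, 2019.
9. A. Bley, M. Rezapour. Combinatorial approximation algorithms for buy-at-bulk connected facility location problems. Discrete Applied Mathematics 213, pages 34–46, 2016.
10. A. Goel, I. Post. One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk. Theory of Computing 8, 2012. arXiv:1004.2291.
11. R. Hassin, R. Ravi, F. S. Salman. Approximation algorithms for a capacitated network design problem. In Proc. of APPROX 2000, LNCS 1913, pages 167–176.
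12. F. Grandoni, T. Rothvoß. Network design via core detouring for problems without a core. In Proc. of ICALP 2010, pages 490–502.
13. A. Gupta, R. Ravi, K. Talwar, S. W. Umboh. LAST but not least: online spanners for buy-at-bulk. In Proc. of SODA 2017. arXiv:1611.00052.
14. R. Ravi, A. Sinha. Integrated logistics: approximation algorithms combining facility location and network design. In Proc. of IPCO 2002.
15. J. Zhao, M. Xiao. Constant-factor approximations for capacitated-cable facility location with multiple cable types. Preprint, arXiv:2612.12877, 2026.
16. K. Jain, V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. Journal of the ACM 48, pages 274–296, 2001.
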